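\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\renewcommand\P{{\mathbf{P}}}
\newcommand\E{{\mathbf{E}}}
\newcommand\Z{{\mathbb{Z}}}
\newcommand\F{{\mathbf{F}}}
\newcommand\CL{{\mathcal L}}
\newcommand\Be{{\mathbf e}}
\newcommand\al{\alpha}
\newcommand\eps{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Concentration with and without replacement]{Concentration probabilities of sums with and without replacement in Abelian groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\rho_m$ and $\rho_m^\ast$ be the largest point probabilities of the sum of $m\le n/2$ elements drawn with and without replacement from a multiset of $n$ elements of an Abelian group. We show that $\rho_m^\ast=\rho_m^{1+O(m/n)}$ if $\rho_m\ge e^{-O(m)}$, and that $\rho_m^\ast=\rho_m^{1+o(1)}$ if $m=o(n)$ and $\rho_m\ge (m/n)^{(1/4-\eps)m}$ for a fixed $\eps>0$. The constant $1/4$ is best possible, even for integers. For symmetric multisets the best constant is $1/2$. The upper bound on $\rho_m^\ast$ needs no assumption on $\rho_m$, and it holds for each point probability separately.
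\end{abstract}

\maketitle

\section{Introduction}

Let $A=\{a_1,\dots,a_n\}$ be a multiset in an Abelian group $G$. Let $S_m$ be the sum of $m$ elements drawn uniformly from $A$ with replacement, and let $S_m^\ast$ be the sum of $m$ elements drawn without replacement. Put
$$\rho_m=\rho_m(A):=\max_{x\in G}\P(S_m=x),\qquad \rho_m^\ast=\rho_m^\ast(A):=\max_{x\in G}\P(S_m^\ast=x).$$
Since $\rho_m^\ast=\rho_{n-m}^\ast$, we consider only $m\le n/2$.

The study of such concentration probabilities goes back to Littlewood and Offord \cite{LO} and Erd\H{o}s \cite{E}. For sums with independent random signs, Tao and Vu \cite{TV} and Nguyen and Vu \cite{NV} showed that polynomially large concentration forces most of $A$ into a small generalized arithmetic progression. Koenig, Nguyen and Pan \cite{KNP} proved two more theorems of this kind, one for $\rho_m^\ast$ over the reals and one for $\rho_m$ with $A$ symmetric. The proofs are separate. Yet when a fixed proportion of $A$ may be discarded, both produce a progression of some rank $r$ and size $O(1+\rho^{-1}m^{-r/2})$, where $\rho$ is the quantity in question.

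Forward results come in pairs as well. For sets of residues modulo a prime, $\rho_m$ was bounded by Lev \cite{Lev}, and a bound of the same order for $\rho_m^\ast$ was obtained in a wide range of $m$ by Pham and Sauermann \cite{PS}. See \cite{BBDV,DNPTV,NTV} for further recent results on sampling without replacement. This suggests a question about each individual multiset:
\begin{center}
\emph{when are $\rho_m(A)$ and $\rho_m^\ast(A)$ essentially the same number?}
\end{center}

The classical comparisons do not answer it. Hoeffding's theorem \cite[Theorem 4]{Ho} concerns convex functions of a real sum. The total variation bounds of Diaconis and Freedman \cite{DF} give an additive error $O(\min\{m,d\}m/n)$, where $d$ is the number of distinct values in $A$, and this can be far larger than either probability. Conditioning the draws to be distinct gives $\rho_m\ge e^{-O(m^2/n)}\rho_m^\ast$, which is one-sided and deteriorates quickly beyond $m=\sqrt n$.

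In this note we compare the two quantities in every Abelian group, with an error of optimal order in the exponent (Theorems \ref{thm:point} and \ref{thm:reverse}). We also locate the threshold at which the comparison can break down (Theorem \ref{thm:sharp}). We are not aware of an earlier comparison of this type.

{\bf Notations.} We write $X=O(Y)$, $X\ll Y$ or $Y\gg X$ if $|X|\le CY$, and $X\asymp Y$ if $X\ll Y\ll X$. Constants are absolute unless a parameter is declared fixed. Logarithms are natural, and $\al:=m/n$. We call $A$ \emph{symmetric} if $a$ and $-a$ have the same multiplicity in $A$ for every $a\in G$. Throughout,
$$\kappa:=2 \ \text{ if $A$ is symmetric},\qquad \kappa:=4\ \text{ otherwise}.$$

\subsection{Comparison of point probabilities}

Our first result makes no assumption on $A$ or on the size of the probabilities.

\begin{theorem}[Pointwise comparison, main result I]\label{thm:point}
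There is an absolute constant $C$ such that for every multiset $A$ of $n$ elements of an Abelian group $G$, every $1\le m\le n/2$ and every $x\in G$,
$$\P(S_m=x)\ge \P(S_m^\ast=x)^{1+Cm/n}.$$
In particular, $\rho_m\ge(\rho_m^\ast)^{1+Cm/n}$.
\end{theorem}

\begin{example}
The order $m/n$ is optimal. Let $n=ms$ with $m,s\ge2$, and let $A\subset\Z$ consist of $s$ ones and $n-s$ zeros. Then $\rho_m=(1-1/m)^{m-1}\in[1/e,1/2]$, while
$$\P(S_m^\ast=1)=\prod_{i=1}^{m-1}\Big(1-\frac1m+\frac{m-i}{m(n-i)}\Big)\ge\Big(1+\frac{m-1}{2n}\Big)\rho_m.$$
\end{example}

\subsection{The reverse inequality and its threshold}

There is no pointwise inequality in the other direction, as $S_m$ can take values that $S_m^\ast$ cannot. For the maxima we have the following.

\begin{theorem}[Reverse comparison, main result II]\label{thm:reverse}
There is an absolute constant $C$ such that for every multiset $A$ of $n$ elements of an Abelian group and every $1\le m\le n/2$,
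$$\rho_m^\ast\ge\rho_m^{1+C\min\{1,\eta\}},\qquad\text{where}\quad \eta:=\frac mn\,\rho_m^{-\kappa/m}.$$
\end{theorem}

The two theorems give $\rho_m^\ast=\rho_m^{1+O(m/n)}$ as long as $\rho_m\ge e^{-O(m)}$. For $m\ge2$ the order $m/n$ is optimal in this direction too: if $A$ has exactly one nonzero element, then $\rho_m=(1-1/n)^m$ and $\rho_m^\ast=1-m/n$. The theorems also give, for every fixed $\eps>0$,
\begin{equation}\label{eqn:threshold}
\rho_m^\ast=\rho_m^{1+o(1)}\qquad\text{if}\quad m=o(n)\ \text{ and }\ \rho_m\ge(m/n)^{(1/\kappa-\eps)m}.
\end{equation}

\begin{example}\label{ex:basis}
Let $A$ be a basis of $\F_2^n$, which is a symmetric set, and fix an even $m$. Then $\rho_m\asymp n^{-m/2}$ and $\rho_m^\ast\asymp n^{-m}$. So $\kappa=2$ cannot be lowered for symmetric multisets.
\end{example}

One might expect this example to be extremal among all multisets. In fact the comparison can fail much earlier, and without any torsion.

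\begin{theorem}[Sharpness of the threshold, main result III]\label{thm:sharp}
For every $\eps>0$ and every sufficiently large even $m$, there exist $\delta>0$ and multisets of integers, of arbitrarily large size $n$, for which
$$\rho_m\ge(m/n)^{(1/4+\eps)m}\qquad\text{and}\qquad\rho_m^\ast\le\rho_m^{1+\delta}.$$
Thus $\kappa=4$ cannot be lowered in Theorem \ref{thm:reverse} or in \eqref{eqn:threshold}.
\end{theorem}

\subsection{Consequences}

We record two corollaries, which are proved in Section \ref{section:cor}. The first concerns the polynomial regime of inverse Littlewood--Offord theory.

\begin{corollary}\label{cor:poly}
Fix $B>0$ and let $n\to\infty$. Assume that $m>4B$ and $\max\{\rho_m,\rho_m^\ast\}\ge n^{-B}$.
\begin{itemize}
\item If $m=O(n/\log n)$, then $\rho_m^\ast\asymp\rho_m$.
\item If $m=o(n/\log n)$, then $\rho_m^\ast=(1+o(1))\rho_m$.
\end{itemize}
For every fixed $\delta>0$, the last conclusion can fail when $m\sim\delta n/\log n$.
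\end{corollary}

In this range, therefore, a forward or inverse theorem for one of the two quantities is also a theorem for the other. The second corollary says how far apart they can be below the threshold.

\begin{corollary}\label{cor:two}
If $m=o(n)$, then uniformly over all multisets in all Abelian groups,
$$\rho_m^{2+o(1)}\le\rho_m^\ast\le\rho_m^{1-o(1)}.$$
\end{corollary}

The exponent $2$ is attained in Example \ref{ex:basis}.

\begin{remark}
The proofs of Theorems \ref{thm:point} and \ref{thm:reverse} use neither Fourier analysis nor additive structure. Our starting point is an idea of Sa\u{g}lam \cite{Sa}, who conditioned a walk on its endpoint and inserted a backward step at a random time. For symmetric $A$, Lemma \ref{lemma:time} follows from \cite[Theorem 1.3]{Sa}, and our proof adapts his argument. The main additional tool is Lemma \ref{lemma:reflect}. Creating independence by splitting $A$ into random blocks is a known device (see for instance \cite{PS}), and exchanging one draw at a time is Lindeberg's method.
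\end{remark}

\begin{remark}
For finite $G$, the symbol $\rho_m$ is used in \cite{KNP} for the largest deviation of $\P(S_m=x)$ from $1/|G|$. Our results concern the probabilities themselves.
\end{remark}

\section{Supporting lemmas}\label{section:supporting}

Let $I_1,I_2,\dots$ be independent and uniform in $[n]$, and put $X_i=a_{I_i}$. Let $X_1^\ast,\dots,X_n^\ast$ be an independent, uniformly random ordering of $A$. Thus $S_k=X_1+\dots+X_k$ and $S_k^\ast=X_1^\ast+\dots+X_k^\ast$, with $S_0=S_0^\ast=0$. The letter $X$ denotes one more independent draw from $A$. The letter $Z$ denotes any finitely supported random element of $G$ that is independent of the terms added to it.

For a finitely supported random variable $W$, put
$$\rho(W):=\max_x\P(W=x),\qquad h(W):=\log\frac1{\rho(W)}.$$
We abbreviate $h_k=h(S_k)$ and $h_k^\ast=h(S_k^\ast)$, and we often use that $\rho(W+Z)\le\rho(W)$. Finally, let $\varphi(p):=p\log(1/p)$, with $\varphi(0)=0$. This function is concave on $[0,1]$.

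\subsection{Conditioned walks}

Let $Y_1,\dots,Y_M$ be independent and finitely supported in $G$, with laws $\mu_1,\dots,\mu_M$. Put $T_j=Y_1+\dots+Y_j$ and $T=T_M$. Fix $x$ with $p:=\P(T=x)>0$, and define
$$f_j(y):=\P(T_j=y),\qquad g_j(y):=\P(T-T_j=x-y).$$
Then
\begin{equation}\label{eqn:bridge}
\P(T_{j-1}=y,\ Y_j=b\mid T=x)=f_{j-1}(y)\,\mu_j(b)\,g_j(y+b)/p.
\end{equation}
We write $\E_x$ for expectation conditional on $T=x$. On this event the ratios
$$R_j:=\frac{g_j(T_j)}{g_{j-1}(T_{j-1})},\qquad R_j':=\frac{f_{j-1}(T_{j-1})}{f_j(T_j)}$$
are almost surely positive and finite, and their products telescope:
\begin{equation}\label{eqn:telescope}
\prod_{j=1}^MR_j=\prod_{j=1}^MR_j'=\frac1p.
\end{equation}

The first lemma limits the rate at which concentration can decay.

\begin{lemma}\label{lemma:time}
For all $M\ge1$ and $x\in G$,
\begin{equation}\label{eqn:backstep}
\P(S_{M+1}-X+Z=x)\ge\P(S_M+Z=x)^{1+2/M}.
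\end{equation}
Consequently,
\begin{align}
h_M&\le(M/m)^2h_m &&(M\ge m\ge1),\label{eqn:up}\\
h(S_{M-2}+Z)&\ge(1-\kappa/M)\,h(S_M+Z)&&(M\ge2).\label{eqn:down}
\end{align}
\end{lemma}

\begin{proof}(of Lemma \ref{lemma:time})
By Jensen's inequality it is enough to prove \eqref{eqn:backstep} when $Z=0$ and $p=\P(S_M=x)>0$. Take $Y_j=X_j$, with common law $\mu$. Splitting $S_{M+1}$ after its first $j$ terms and using \eqref{eqn:bridge}, we get for each $1\le j\le M$
$$\P(S_{M+1}-X=x)=\sum_{y,b}\mu(b)f_j(y+b)g_{j-1}(y)\ge p\,\E_x\frac1{R_jR_j'}.$$
By \eqref{eqn:telescope} and the AM--GM inequality, the average of $1/(R_jR_j')$ over $j$ is at least $p^{2/M}$. This proves \eqref{eqn:backstep}.

It follows that $h(S_{M+1}+Z)\le(1+2/M)h(S_M+Z)$, so $h(S_M+Z)/(M(M+1))$ is non-increasing in $M\ge1$. This gives \eqref{eqn:up}. Inequality \eqref{eqn:down} is trivial for $M=2$. For $M\ge3$ and $\kappa=4$ it follows from
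$$\frac{(M-2)(M-1)}{M(M+1)}\ge1-\frac4M.$$
If $A$ is symmetric, then $S_{M-1}-X$ has the law of $S_M$. In that case \eqref{eqn:backstep}, with $M-2$ in place of $M$, gives \eqref{eqn:down} with $\kappa=2$.
\end{proof}

The next lemma says that a typical step can be reflected and stretched about its centre at little cost to any given point probability.

\begin{lemma}\label{lemma:reflect}
Let $r\in\{3,4\}$. Assume that each $Y_j$ is a uniformly chosen term of a list $b_{j,1},\dots,b_{j,r}$ of elements of $G$, and put
$$Y_j^\circ:=b_{j,1}+\dots+b_{j,r}-(r-1)Y_j.$$
Then for every $x\in G$, with $p=\P(T=x)$,
$$\frac1M\sum_{j=1}^M\P(T-Y_j+Y_j^\circ=x)\ge p-O\Big(\frac{\varphi(p)}M\Big).$$
\end{lemma}

\begin{proof}(of Lemma \ref{lemma:reflect})
We may assume that $p>0$. Let $D_j:=\E_x\log(R_jR_j')$. By \eqref{eqn:telescope} we have $\sum_jD_j=2\log(1/p)$, so it suffices to show that
\begin{equation}\label{eqn:onej}
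\P(T-Y_j+Y_j^\circ=x)\ge p\,(1-O(D_j)).
\end{equation}
Fix $j$, and write $b_l=b_{j,l}$ and $b_l^\circ=b_1+\dots+b_r-(r-1)b_l$.

\emph{Almost invariance.} We work in $\ell^2(G)$, with the translations $\tau_b\psi(y):=\psi(y+b)$. Define
$$u:=\sqrt{f_{j-1}g_{j-1}/p},\qquad v:=\sqrt{f_jg_j/p},\qquad u_b(y):=\sqrt{f_{j-1}(y)g_j(y+b)/p}.$$
Then $u$ and $v$ are unit vectors, and $\|u_b\|^2=\P(T-Y_j+b=x)/p$. In particular $\frac1r\sum_l\|u_{b_l}\|^2=1$. By \eqref{eqn:bridge} and the inequality $1-t\le\log(1/t)$,
\begin{align*}
\frac1r\sum_l\|u_{b_l}-u\|^2&=2-2\E_xR_j^{-1/2}\le\E_x\log R_j,\\
\frac1r\sum_l\|u_{b_l}-\tau_{b_l}v\|^2&=2-2\E_x(R_j')^{-1/2}\le\E_x\log R_j'.
\end{align*}
Hence $D_j\ge0$, and both $\|u_{b_l}-u\|$ and $\|u-\tau_{b_l}v\|$ are $O(\sqrt{D_j})$ for each $l$. Therefore
\begin{equation}\label{eqn:invariant}
\|\tau_{b_l-b_{l'}}u-u\|\le\|u-\tau_{b_{l'}}v\|+\|\tau_{b_l}v-u\|=O(\sqrt{D_j}).
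\end{equation}

\emph{Closing a cycle.} Put $s_0=0$ and $s_l=s_{l-1}+b_l^\circ-b_l$. As $b_l^\circ-b_l=\sum_{l'}(b_{l'}-b_l)$, we have $s_r=0$, and each $s_l$ is a sum of at most $r^2$ differences of terms of the list. By \eqref{eqn:invariant}, the functions $\psi_l:=\tau_{s_l}u_{b_l}$ satisfy $\|\psi_l-u\|=O(\sqrt{D_j})$. Moreover, since $s_0=s_r$ and $s_{l-1}+b_l^\circ=s_l+b_l$, we have the pointwise identity
\begin{equation}\label{eqn:cycle}
\prod_{l=1}^r\tau_{s_{l-1}}u_{b_l^\circ}=\prod_{l=1}^r\psi_l.
\end{equation}

We need a weak form of an inequality of Kober \cite{Ko}: for $t_1,\dots,t_r\ge0$,
\begin{equation}\label{eqn:kober}
0\le\frac1r\sum_lt_l^2-\prod_lt_l^{2/r}\ll\sum_{l,l'}(t_l-t_{l'})^2.
\end{equation}
The lower bound is the AM--GM inequality. For the upper bound, scale so that $\max_lt_l=1$. It is clear if some $t_l\le1/2$. Otherwise it follows from Taylor's theorem, because the middle expression and its gradient vanish at $(1,\dots,1)$.

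Using \eqref{eqn:cycle} and both sides of \eqref{eqn:kober}, we conclude that
$$\frac1r\sum_l\|u_{b_l^\circ}\|^2\ge\sum_y\prod_l\psi_l(y)^{2/r}\ge\frac1r\sum_l\|\psi_l\|^2-O\Big(\sum_{l,l'}\|\psi_l-\psi_{l'}\|^2\Big)\ge1-O(D_j).$$
This is \eqref{eqn:onej}.
\end{proof}

\subsection{Changing one coefficient}

For $t\in\{-1,2,3\}$, let
$$S_k^{(t)}:=tX_1^\ast+X_2^\ast+\dots+X_{k-t+1}^\ast.$$
As in $S_k^\ast$, the coefficients add up to $k$.

\begin{lemma}\label{lemma:coefficient}
There is an absolute constant $C_0$ such that the following holds. Let $n\ge4$, $t\in\{-1,2,3\}$ and $|t|\le k\le n/2$. Then for every $x\in G$, with $p=\P(S_k^\ast+Z=x)$,
$$\P(S_k^{(t)}+Z=x)\ge p-\frac{C_0}k\varphi(p).$$
\end{lemma}

\begin{proof}(of Lemma \ref{lemma:coefficient})
Let $(r,w)=(t+1,t)$ if $t\in\{2,3\}$, and $(r,w)=(3,1)$ if $t=-1$. Put $M=\lceil k/5\rceil$, so that $wM\le k$ and $k+2M\le n$. Cut the first $rM$ terms of $X_1^\ast,\dots,X_n^\ast$ into $M$ blocks of length $r$, and let $U$ be the sum of the next $k-wM$ terms. This uses at most $k+2M$ terms.

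Independently in each block, mark one term uniformly at random. Let $\sigma_j$ be the sum of block $j$, and let $\xi_j$ be its marked term.
\begin{itemize}
\item If $t\in\{2,3\}$, take $Y_j=\sigma_j-\xi_j$. Then $Y_j^\circ=t\sigma_j-t(\sigma_j-\xi_j)=t\xi_j$.
\item If $t=-1$, take $Y_j=\xi_j$. Then $Y_j^\circ=\sigma_j-2\xi_j$, which is the sum of the two unmarked terms minus the marked one.
\end{itemize}
In either case $T+U$ has the law of $S_k^\ast$, and $T-Y_j+Y_j^\circ+U$ has the law of $S_k^{(t)}$ for each $j$. Conditional on the ordering and on $Z$, the $Y_j$ are independent. Apply Lemma \ref{lemma:reflect} at the point $x-U-Z$ and take expectations, using the concavity of $\varphi$.
\end{proof}

Write $\CL(W)$ for the law of $W$. Distinguishing whether the index of $X$ has already been drawn, we obtain
\begin{align}
\CL(S_{k-1}^\ast+X)&=\Big(1-\frac{k-1}n\Big)\CL(S_k^\ast)+\frac{k-1}n\CL(S_k^{(2)}),\label{eqn:mix1}\\
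\CL(S_{k-2}^\ast+2X)&=\Big(1-\frac{k-2}n\Big)\CL(S_k^{(2)})+\frac{k-2}n\CL(S_k^{(3)}),\label{eqn:mix2}\\
\CL(S_{k+1}^\ast-X)&=\Big(1-\frac{k+1}n\Big)\CL(S_k^{(-1)})+\frac{k+1}n\CL(S_k^\ast),\label{eqn:mix3}
\end{align}
where terms with coefficient zero are omitted. From \eqref{eqn:mix1} and \eqref{eqn:mix3} we read off that
\begin{equation}\label{eqn:crude}
\frac kn\,\rho_{k-1}^\ast\le\rho_k^\ast\le2\rho_{k-1}^\ast\qquad(1\le k\le n/2).
\end{equation}
For $n\ge4$ and $1\le k\le n/2$, combining \eqref{eqn:mix3} with Lemma \ref{lemma:coefficient} at a most likely value of $S_k^\ast+Z$ gives
\begin{equation}\label{eqn:slicetime}
\rho(S_{k+1}^\ast+Z)\ge\rho(S_{k+1}^\ast-X+Z)\ge\rho(S_k^\ast+Z)\Big(1-\frac{C_0}kh(S_k^\ast+Z)\Big).
\end{equation}

\section{Comparison of point probabilities: proof of Theorem \ref{thm:point}}

Theorems \ref{thm:point} and \ref{thm:reverse} are trivial for $m=1$, so in this section and the next we assume that $2\le m\le n/2$. We interpolate between the two models by
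$$W_k:=S_k^\ast+S_{m-k}\qquad(0\le k\le m).$$
Both $W_0$ and $W_1$ have the law of $S_m$, and $W_m=S_m^\ast$.

Let $p_k=\P(W_k=x)$. We may assume that $p_m>0$. Suppose that $2\le k\le m$ and $p_k>0$. By \eqref{eqn:mix1} and Lemma \ref{lemma:coefficient}, with $t=2$ and $Z=S_{m-k}$,
$$p_{k-1}\ge p_k\Big(1-\frac{k-1}n\min\Big\{1,\frac{C_0}k\log\frac1{p_k}\Big\}\Big)\ge p_k^{1+2C_0/n}.$$
Here we used that $1-s\ge e^{-2s}$ for $0\le s\le1/2$. Iterating, and noting that $(1+2C_0/n)^m\le e^{2C_0\al}\le1+C\al$, we obtain $p_1\ge p_m^{1+C\al}$. \qed

\section{The reverse inequality: proof of Theorem \ref{thm:reverse}}\label{section:reverse}

Write $h=h_m$, so that $\eta=\al e^{\kappa h/m}\ge\al$. We have to show that
$$h_m^\ast\le h+O(\min\{1,\eta\}\,h).$$
We treat separately the ranges $h\le cm$ and $h>cm$, for an absolute constant $c$ chosen below.

\subsection{Large concentration}

Here we again exchange one draw at a time. This now calls for an upper bound on the point probabilities of $S_k^{(2)}$, which we will deduce from the lower bound for $S_k^{(3)}$.

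\begin{lemma}\label{lemma:step}
There are absolute constants $0<c_1<1<C_1$ such that the following holds for $2\le k\le n/2$. If $h(S_{k-1}^\ast+X+Z)\le c_1k$, then
$$h(S_k^\ast+Z)\le(1+C_1/n)\,h(S_{k-1}^\ast+X+Z).$$
\end{lemma}

\begin{proof}(of Lemma \ref{lemma:step})
Put $q_l=\rho(S_l^\ast+Z)$, and write
$$q=q_k=e^{-L},\qquad q'=\rho(S_{k-1}^\ast+X+Z)=e^{-L'}.$$
We may assume that $q<q'$. Since $q_{k-1}\ge q'$, for small $c_1$ inequality \eqref{eqn:slicetime} gives $q\ge q'(1-2C_0L'/k)$. Hence $L=O(L')$, and $\theta:=L/k=O(c_1)$ is as small as we wish.

We claim that
\begin{equation}\label{eqn:twoback}
q_{k-2}\le(1+O(\theta))q.
\end{equation}
For $k=2$ this holds because $q_0\le1=e^{2\theta}q$. For $k\ge3$ and $l\in\{k-2,k-1\}$, either $q_l\le q$, or \eqref{eqn:slicetime} gives $q_{l+1}\ge(1-3C_0\theta)q_l$. Applying this to both values of $l$ proves \eqref{eqn:twoback}.

Let $x$ be a most likely value of $S_{k-1}^\ast+X+Z$, and put
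$$p=\P(S_k^\ast+Z=x)\le q,\qquad p^{(t)}=\P(S_k^{(t)}+Z=x),\qquad\beta=\frac{k-1}n,\qquad\beta'=\frac{k-2}n.$$
By \eqref{eqn:mix1}, \eqref{eqn:mix2} and \eqref{eqn:twoback},
\begin{equation}\label{eqn:system}
q'=(1-\beta)p+\beta p^{(2)},\qquad(1-\beta')p^{(2)}+\beta'p^{(3)}\le(1+O(\theta))q.
\end{equation}
For $k=2$ the term with $p^{(3)}$ is absent.

Next, $\varphi(p)=O(Lq)$. If $L\ge1$, this holds because $\varphi$ increases on $[0,1/e]$. If $L<1$, then $1-q\ge1-q'\ge(1-\beta)(1-p)$, and so $\varphi(p)\le1-p\le2(1-q)\le2L\le2eLq$.

For $k\ge3$, Lemma \ref{lemma:coefficient} now gives $p^{(3)}\ge p-O(\theta q)$. Substituting in \eqref{eqn:system}, we find for all $k\ge2$ that
$$q'\le(1-\beta)p+\beta\,\frac{q-\beta'p}{1-\beta'}+O(\beta\theta q)=q-\frac{1-\beta-\beta'}{1-\beta'}(q-p)+O(\beta\theta q).$$
Since $\beta+\beta'\le1$ and $p\le q$, it follows that $L-L'=O(\beta\theta)=O(L/n)=O(L'/n)$.
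\end{proof}

Put $K=2e^{C_1}/c_1$ and $c=1/(32K^2)$, and assume that $h\le cm$. Let $L_k=h(W_k)$, so that $L_0=L_1=h$ and $L_m=h_m^\ast$.

\emph{The first steps.} We show by induction that
\begin{equation}\label{eqn:first}
L_k\le L_{k-1}+32k/n\qquad(1\le k\le Kh).
\end{equation}
In this range $k\le m/2$, $32k/n\le1$ and $32k^2/n\le\al h$. The case $k=1$ is clear. For $k\ge2$ the earlier cases give $L_{k-2}\le2h$ and $L_{k-1}\le L_{k-2}+1$. By \eqref{eqn:down}, with $M=m-k+2$ and $Z=S_{k-2}^\ast$,
$$h(S_{k-2}^\ast+S_{m-k})\ge L_{k-2}-\frac{16h}m\ge L_{k-1}-2.$$
Hence, by \eqref{eqn:mix2},
$$\rho(S_k^{(2)}+S_{m-k})\le2\rho(S_{k-2}^\ast+S_{m-k})\le16\rho(W_{k-1}).$$
Now \eqref{eqn:mix1} gives $\rho(W_k)\ge(1-16k/n)\rho(W_{k-1})$, and \eqref{eqn:first} follows. In particular, with $k_0=\max\{1,\lfloor Kh\rfloor\}$,
$$L_{k_0}\le(1+\al)h.$$

\emph{The remaining steps.} We show by induction that $L_k\le(1+C_1/n)^{k-k_0}L_{k_0}$ for $k_0\le k\le m$. If $k>k_0$ and this holds for $k-1$, then
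$$L_{k-1}\le2e^{C_1}h=c_1Kh<c_1k.$$
So Lemma \ref{lemma:step} applies with $Z=S_{m-k}$ and completes the inductive step. At $k=m$ we obtain
$$h_m^\ast\le e^{C_1\al}(1+\al)h=h+O(\al h),$$
as required.

\subsection{Small concentration}

Now assume that $h>cm$. In this range we can afford to delete the repeated draws.

\begin{lemma}\label{lemma:delete}
Let $2\le M\le n/2$ and $\lambda=(M^2/n)e^{\kappa h_M/M}$. There is an integer $0\le k\le\min\{2\lambda,M\}$ such that
$$h_{M-k}^\ast\le h_M+3\lambda.$$
\end{lemma}

\begin{proof}(of Lemma \ref{lemma:delete})
Let $x$ be a most likely value of $S_M$. Call a position $i\le M$ \emph{repeated} if $I_i=I_j$ for some other position $j\le M$, and let $N$ be the number of repeated positions. For $i\ne j$, inequality \eqref{eqn:down} gives
$$\P(I_i=I_j,\ S_M=x)\le\rho_{M-2}/n\le\rho_Me^{\kappa h_M/M}/n.$$
Thus $\E(N\mid S_M=x)\le\lambda$. As $N$ is an integer, Markov's inequality gives $\P(N>2\lambda\mid S_M=x)\le\min\{\lambda,1/2\}$, and so
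\begin{equation}\label{eqn:fewrepeats}
\P(S_M=x,\ N\le2\lambda)\ge e^{-2\lambda}\rho_M.
\end{equation}

Condition on the set of repeated positions, say of size $k$, and on the indices drawn there. These take $s\le k/2$ distinct values. The other indices form a uniform $(M-k)$-subset of $[n]$ conditioned to avoid these values. The probability of avoiding them is
$$\prod_{i=0}^{s-1}\Big(1-\frac{M-k}{n-i}\Big)\ge2^{-k/2}.$$
Consequently
\begin{equation}\label{eqn:givenN}
\P(S_M=x,\ N=k)\le2^{k/2}\rho_{M-k}^\ast\,\P(N=k).
\end{equation}
Summing over $k\le2\lambda$ and comparing with \eqref{eqn:fewrepeats} proves the lemma.
\end{proof}

Fix an absolute constant $0<c_2\le1/16$ with $16c_2\log(1/c_2)\le\log2$. There are three cases, and in each we use that $m=O(h)$.

\emph{Case 1: $\eta\ge c_2$.} The trivial bound suffices:
$$h_m^\ast\le\log\binom nm\le m\log\frac e\al\le m\log\frac e{c_2}+\kappa h=O(h).$$

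\emph{Case 2: $e^{-\kappa h/m}\le\eta<c_2$.} Here $\log(1/\al)\le2\kappa h/m$. Apply Lemma \ref{lemma:delete} with $M=m$, so that $\lambda=\eta m$ and $k\le2\eta m\le m/2$. By the first inequality in \eqref{eqn:crude},
$$h_m^\ast\le h_{m-k}^\ast+k\log\frac2\al\le h+3\eta m+2\eta m\log\frac2\al=h+O(\eta h).$$

\emph{Case 3: $\eta<\min\{c_2,e^{-\kappa h/m}\}$.} We make a few extra draws before deleting. Let $d=\lfloor16\eta m\rfloor$ and $M=m+d$. Since $\al\le\eta\le1/16$, we have $M\le2m\le n/2$. By \eqref{eqn:up},
$$\frac{\kappa h_M}M\le(1+16\eta)\frac{\kappa h}m\le\frac{\kappa h}m+16\eta\log\frac1\eta\le\frac{\kappa h}m+\log2.$$
So in Lemma \ref{lemma:delete} we have $\lambda\le8\eta m$, and therefore $k\le d$. By the second inequality in \eqref{eqn:crude}, and by \eqref{eqn:up} again,
$$h_m^\ast\le h_{M-k}^\ast+d\log2\le(1+16\eta)^2h+O(\eta m)=h+O(\eta h).$$
This completes the proof of Theorem \ref{thm:reverse}. \qed

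\section{Sharpness of the threshold: proof of Theorem \ref{thm:sharp}}

We combine two ingredients. The first is a walk whose concentration falls, during its last four steps, almost as fast as Lemma \ref{lemma:time} allows. The second is a cheaper way to spend four steps, available only if an element can be drawn twice.

We may assume that $\eps<1/2$. Fix $m=2s\ge40$ so large that
\begin{equation}\label{eqn:mlarge}
\frac{s+4}{2-\eps}<\Big(\frac14+\eps\Big)m.
\end{equation}
In this section $p$ is a large prime with $p\equiv1\pmod{m-4}$, and implied constants may depend on $m$ and $\eps$.

\emph{A curve with missing exponents.} Let
$$E=\{1,\dots,s\}\cup\{m-3,m-2,m-1,m\},\qquad\gamma(t)=(t^d)_{d\in E}\in\F_p^E.$$
Put $\Gamma_N=\gamma(t_1)+\dots+\gamma(t_N)$, where the $t_i$ are independent and uniform in $\F_p$.

\begin{lemma}\label{lemma:curve}
We have $\rho(\Gamma_N)\ll p^{-|E\cap[1,N]|}$ for $0\le N\le m$, and $\P(\Gamma_{m-4}=0)\gg p^{-s}$.
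\end{lemma}

\begin{proof}(of Lemma \ref{lemma:curve})
Let $P_j$ and $\sigma_j$ be the power sums and the elementary symmetric functions of $t_1,\dots,t_N$, with $\sigma_0=1$ and $\sigma_j=0$ for $j>N$. Newton's identities read
\begin{equation}\label{eqn:newton}
j\sigma_j=\sum_{i=1}^j(-1)^{i-1}\sigma_{j-i}P_i.
\end{equation}
As $p>m$, the vector $(P_1,\dots,P_N)$ determines the multiset $\{t_1,\dots,t_N\}$. So it takes each value with probability at most $N!\,p^{-N}$. Prescribing $\Gamma_N$ prescribes $|E\cap[1,N]|$ of its coordinates, and the first claim follows.

Now let $N=m-4$, and suppose that $P_1=\dots=P_s=0$. Then $\sigma_1=\dots=\sigma_s=0$. For $N<j\le2s$, identity \eqref{eqn:newton} therefore reduces to $P_j=0$. Hence $\Gamma_N=0$, and it remains to show that the variety $P_1=\dots=P_s=0$ has $\gg p^{N-s}$ points in $\F_p^N$.

The point whose coordinates are all the $N$th roots of unity in $\F_p$ lies on this variety, because $s<N$. The Jacobian $(d\,t_i^{d-1})_{d\le s,\,i\le N}$ has rank $s$ there. So the point lies on a unique geometrically irreducible component, which has dimension $N-s$. This component is defined over $\F_p$ by uniqueness, and has degree at most $s!$ by B\'ezout's inequality. The Lang--Weil theorem \cite{LW} states that a geometrically irreducible variety of dimension $D$ over $\F_p$ has $p^D+O(p^{D-1/2})$ rational points, with a constant depending only on its degree and the ambient dimension. This gives the second claim.
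\end{proof}

\emph{The multiset.} Let $\nu=\lfloor p^{1-\eps}\rfloor$, so that $\nu\ge\sqrt p$. Take disjoint sets $U$ and $V$ of sizes $p$ and $\nu$, and let $(\Be_w)$ be the standard basis of $\Z^{U\cup V}$. Our multiset $A\subset\Z^E\oplus\Z^{U\cup V}$ has three types of elements:
\begin{itemize}
\item \emph{curve elements:} $\nu$ copies of the lift of $\gamma(t)$ to $\{0,\dots,p-1\}^E$, for each $t\in\F_p$;
\item \emph{vertices:} $\nu$ copies of $2\Be_w$, for each $w\in U\cup V$;
\item \emph{edges:} one copy of $-\Be_u-\Be_v$, for each $(u,v)\in U\times V$.
\end{itemize}
Thus $n=3p\nu+\nu^2\asymp p^{2-\eps}$. Some homomorphism to $\Z$ is injective on the finite set of $m$-term sums of elements of $A$, and it preserves both $\rho_m$ and $\rho_m^\ast$. So it is enough to study $A$ itself.

\emph{With replacement.} By Lemma \ref{lemma:curve}, with probability $\gg p^{-s}$ the first $m-4$ draws are curve elements whose sum vanishes modulo $p$. Such a sum has at most $m^{|E|}$ possible values. With probability
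$$p\nu\cdot n^{-2}\cdot(\nu/n)^2\gg p^{-3}\nu^{-1},$$
the last four draws are some edge $(u,v)$, the same edge again, the vertex $u$, and the vertex $v$. These add up to zero. Hence
\begin{equation}\label{eqn:with}
\rho_m\gg p^{-s-4+\eps}.
\end{equation}

\emph{Without replacement.} We claim that
\begin{equation}\label{eqn:without}
\rho_m^\ast\ll p^{-s-4}.
\end{equation}
As $m$ is fixed, it suffices to bound the probability that $S_m=x$ and $I_1,\dots,I_m$ are distinct. Condition on the type of each draw. Say there are $i$ vertices, $j$ edges and $N=m-i-j$ curve elements. The draws remain independent, and each is uniform within its type.

By Lemma \ref{lemma:curve}, the curve elements have the required sum with probability $\ll p^{-|E\cap[1,N]|}$. Let $Q$ be the probability that the edges are distinct and that the vertices and edges together have the required sum. Given the edges, this sum determines the multiset of vertices drawn. Given the vertices, it determines the degrees in the graph formed by the edges, which leaves $O(1)$ choices for the edges. Therefore
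\begin{equation}\label{eqn:Q}
Q\ll\min\{p^{-i},(p\nu)^{-j}\}\le p^{-\max\{i,3j/2\}}.
\end{equation}

For $j\le2$ we have the further bound $Q\ll p^{-i-j}$. Indeed, the required sum modulo $2$ determines which vertices have odd degree. For $j=1$ this determines the edge. For $j=2$ it leaves $O(p)$ pairs of \emph{distinct} edges, and these have total probability $\ll p(p\nu)^{-2}\le p^{-2}$. In each case the vertex draws contribute a further factor $O(p^{-i})$.

It remains to add up the exponents of $1/p$.
\begin{itemize}
\item If $j\le2$, we get at least $|E\cap[1,N]|+(m-N)\ge|E|=s+4$.
\item If $j\ge3$ and $N\ge s$, we get at least $s+9/2$ by \eqref{eqn:Q}.
\item If $N<s$, we get at least $N+\frac35(i+j)\ge\frac35m\ge s+4$ by \eqref{eqn:Q}, as $s\ge20$.
\end{itemize}
This proves \eqref{eqn:without}.

For large $p$, inequalities \eqref{eqn:mlarge} and \eqref{eqn:with} give $\rho_m\ge(m/n)^{(1/4+\eps)m}$, while \eqref{eqn:with} and \eqref{eqn:without} give $\rho_m^\ast\le\rho_m^{1+\delta}$ with $\delta=\eps/(s+4)$. There are infinitely many primes $p\equiv1\pmod{m-4}$, so the proof is complete. \qed

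\section{Proof of the corollaries}\label{section:cor}

\begin{proof}(of Corollary \ref{cor:poly})
Assume that $m=O(n/\log n)$. Theorem \ref{thm:point} gives $h_m\le(1+C\al)h_m^\ast$. So $h_m\le B\log n+O(1)$, whichever of the two probabilities is at least $n^{-B}$. Theorems \ref{thm:point} and \ref{thm:reverse} now give
$$|h_m-h_m^\ast|\ll\al e^{4h_m/m}h_m\ll\frac{m\log n}n\,n^{4B/m}.$$
For $m\ge\log n$ this is $O(m(\log n)/n)$. For $\lfloor4B\rfloor+1\le m<\log n$ it is $o(1)$. Both assertions follow.

Now let $m\sim\delta n/\log n$ and $s=\lfloor B(\log n)/(2\al)\rfloor$, so that $s\asymp\log^2n$. Let $A$ consist of $s$ rationally independent real numbers and $n-s$ zeros. For large $n$,
$$\rho_m\ge(1-s/n)^m=(1+o(1))e^{-\al s}\ge n^{-B},$$
whereas
$$\rho_m^\ast=\binom{n-s}m\Big/\binom nm\le(1-\al)^s\le e^{-\al s-\al^2s/2}.$$
As $\al^2s\to B\delta/2$, the ratio $\rho_m^\ast/\rho_m$ stays away from $1$.
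\end{proof}

\begin{proof}(of Corollary \ref{cor:two})
The upper bound follows from Theorem \ref{thm:point}. If $h_m\le\frac m8\log(1/\al)$, then $\eta\le\sqrt\al$, and the lower bound follows from Theorem \ref{thm:reverse}. Otherwise $m=o(h_m)$, and it is enough to show that $\rho_m\le e^{O(m)}\sqrt{\rho_m^\ast}$.

Let $N$ be the number of repeated positions among $m$ draws, as in the proof of Lemma \ref{lemma:delete}. If $N=k$, then at least $k/2$ draws repeat an earlier index. Each draw does so with conditional probability at most $\al$, and so $\P(N=k)\le2^m\al^{k/2}$. Also, by \eqref{eqn:crude},
$$\rho_{m-k}^\ast\le\rho_m^\ast\prod_{l=m-k+1}^m\frac nl\le e^m\al^{-k}\rho_m^\ast.$$
Using \eqref{eqn:givenN} and $\rho_{m-k}^\ast\le(\rho_{m-k}^\ast)^{1/2}$, we conclude that
\[\rho_m\le\sum_{k=0}^m2^m\al^{k/2}\,2^{k/2}\big(e^m\al^{-k}\rho_m^\ast\big)^{1/2}\le e^{O(m)}\sqrt{\rho_m^\ast}.\qedhere\]
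\end{proof}

\end{document}
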